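\documentclass[11pt]{amsart}
\usepackage{stmaryrd,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Rp}{R_{+}}
\newcommand{\Rs}{R_{\pm}}
\newcommand{\Ra}{R_{\approx}}
\newcommand{\nE}[1]{\lVert #1\rVert_{E}}
\begin{document}
\title{Asymptotic nonnegative rank of nonnegative tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the growth rate of nonnegative rank under Kronecker powers, which
governs the number of hidden states in an exact na\"{\i}ve Bayes model of many
independent samples. For every nonnegative tensor, we show that this rate is the
larger of two relaxed rates. One allows exponentially small errors, with an
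arbitrarily large exponent. The other allows summands of either sign that vanish
wherever the power does. We also show that the rate is lower semicontinuous among
tensors of a given support, in particular at every positive tensor, and
continuous on positive matrices of a given rank. Its set of values is
$\{0,1,2\}\cup[3,\infty)$ for matrices and $\{0,1\}\cup[2,\infty)$ for each
higher order.
\end{abstract}
\maketitle

\section{Overview}

Two facts appear side by side in the article of Lim and Comon \cite{LC}. Real
tensor rank can jump up in a limit, as in the construction behind the fast matrix
multiplication of Bini, Capovani, Lotti, and Romani \cite{BCLR}. Nonnegative rank
cannot. The first fact becomes useful when one passes to Kronecker powers, and
this article asks what becomes of the second.

In Section~\ref{sec:cancel}, we show that a small subtraction can be removed from
a high Kronecker power at little cost in the rate. In Section~\ref{sec:exact}, we
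use this to turn approximate nonnegative decompositions into exact ones.
Section~\ref{sec:semi} contains the asymptotic form of the theorem of Lim and
Comon, and Section~\ref{sec:values} determines which real numbers are asymptotic
nonnegative ranks.

\section{Introduction}\label{sec:intro}

Let the nonnegative tensor $A$ be the joint distribution of $k\geq2$ discrete
random variables $U,V,\dots,Z$. Its nonnegative rank $\rank_+(A)$ is the least
number of states of a hidden variable that makes them conditionally independent.
Now draw $n$ independent samples. The blocks $U^n,V^n,\dots,Z^n$ are distributed
according to the Kronecker power $A^{\boxtimes n}$, and one hidden variable for
the blocks may need fewer states than $n$ separate ones \cite{VGGT}. The number
of states per sample is the \textit{asymptotic nonnegative rank}
\[
\Rp(A):=\lim\nolimits_{n\to\infty}\rank_+(A^{\boxtimes n})^{1/n}.
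\]

For real decompositions the corresponding limit is the asymptotic rank, which
contains the exponent of matrix multiplication as a special case \cite{St}. Bini
\cite{Bi} proved that it is at most the border rank. Christandl, Hoeberechts,
Nieuwboer, Vrana, and Zuiddam \cite{CHNVZ} proved that its sublevel sets are
Zariski closed and that its values form a well-ordered, hence countable, set.
Both proofs write a Kronecker power as a short linear combination of other
Kronecker powers. The coefficients have both signs, so neither proof applies to
$\Rp$. The compactness argument of \cite{LC} does not apply either, since the
power that exhibits a low rate may grow along a convergent sequence of tensors.

For matrices, $\Rp$ has been studied in information theory. If a small constant
error in total variation is allowed, the logarithm of the rate becomes Wyner's
common information \cite{Wy, BJLP}. If no error is allowed but the hidden
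variable is charged by its entropy, one gets the exact common information of
Kumar, Li, and El Gamal \cite{KLE}. Yu and Tan \cite{YT} considered R\'enyi
entropies of every order $\alpha$, with $\log\Rp$ as the case $\alpha=0$. Chee,
Le, and Ta \cite{CLT} gave a dual description of $\Rp$ by means of Strassen's
asymptotic spectra, in which the rank and the fractional cover number appear as
lower bounds.

We will compare $\Rp$ with two relaxations, defined formally in
Sections~\ref{sec:kron} and \ref{sec:approx}. The rate $\Ra(A)$ keeps the
summands nonnegative but allows an error $\tau^n$, where $\tau>0$ is an
arbitrarily small constant. Its logarithm is the limit of the R\'enyi rates as
$\alpha\to0$. The rate $\Rs(A)$ allows no error but admits real summands, as long
as they vanish outside the support of $A^{\boxtimes n}$. For a \textit{positive}
tensor, i.e.\ one whose entries are all strictly positive, this is the usual
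asymptotic rank. Our main result, Theorem~\ref{thm:main}, is that every
nonnegative tensor satisfies
\begin{equation}\label{eq:main}
\Rp(A)=\max\{\Ra(A),\Rs(A)\}.
\end{equation}
Thus asking for nonnegativity and exactness together costs no more than the more
expensive of the two. For a positive matrix the second term may be dropped, and
one explicit value of $\tau$ suffices (Theorem~\ref{thm:matrix}).

We also determine the local behavior of $\Rp$ among tensors of a given support.
If $B\to A$ with $\supp B=\supp A$, then by Theorem~\ref{thm:local}
\begin{equation}\label{eq:local}
\Rp(B)=\max\{\Rp(A),\Rs(B)\}+o(1).
\end{equation}
In particular $\Rp$ is lower semicontinuous at every positive tensor, and
continuous on positive matrices of a given rank. Although it is a limit of roots
of integers, it takes a continuum of values (Theorem~\ref{thm:values}), in
contrast with real asymptotic rank. When new zeros appear in the limit $A$, we
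prove lower semicontinuity under the assumption $\Rs(A)\leq\Ra(A)$. We do not
know whether this assumption can fail.

\section{Kronecker powers of nonnegative tensors}\label{sec:kron}

We follow the notation of \cite{LC}. Let $k\geq2$, $I_i=\{1,\dots,d_i\}$,
$I=I_1\times\dots\times I_k$, and $N=d_1\cdots d_k$. A tensor
$A=\llbracket a_x\rrbracket_{x\in I}\in\mathbb{R}^{d_1\times\dots\times d_k}$ has
support $\supp A=\{x\mid a_x\neq0\}$ and $E$-norm $\nE{A}=\sum_x\lvert
a_x\rvert$. Inequalities between tensors are entrywise. A \textit{box} is a set
of indices of the form $U_1\times\dots\times U_k$. The support of a rank-$1$
tensor is a box, and its restriction to any box has rank at most $1$.

A nonnegative decomposition of $A\geq0$ may be normalized as
\begin{equation}\label{eq:ntd}
A=\sum\nolimits_{p=1}^{r}\delta_p\,\mathbf{u}_p\otimes\mathbf{v}_p\otimes\dots
\otimes\mathbf{z}_p,
\end{equation}
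where the factors are probability vectors and $\delta_p>0$. The \textit{weight}
$\delta_p$ is the $E$-norm of the $p$th summand, and $\sum_p\delta_p=\nE{A}$. The
least possible $r$ is $\rank_+(A)$. Splitting $A$ into its entries shows that
$\rank_+(A)\leq N$.

The \textit{Kronecker product} $A\boxtimes B$ of two tensors of order $k$ is the
tensor of order $k$ with entries $a_xb_y$, whose $i$th index is the pair
$(x_i,y_i)$. So the $i$th index of $A^{\boxtimes n}$ is a word in $I_i^n$. An
entry of $A^{\boxtimes n}$ is specified by $k$ such words, or equivalently by a
sequence $x=(x(1),\dots,x(n))\in I^n$. If $\supp A=S$, then
$\supp A^{\boxtimes n}=S^n$. Kronecker products of rank-$1$ tensors have rank $1$,
and the $E$-norm is multiplicative. Reordering Kronecker factors only permutes
the indices in each mode, and changes none of the quantities below.

Nonnegative rank is subadditive and submultiplicative, so the limit $\Rp(A)$
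exists by Fekete's lemma. It is unchanged by positive scalars, lies in $[1,N]$
when $A\neq0$, and satisfies
\begin{equation}\label{eq:rules}
\Rp(A^{\boxtimes n})=\Rp(A)^n,\quad \Rp(A\boxtimes B)\leq\Rp(A)\Rp(B),\quad
\Rp(A+B)\leq\Rp(A)+\Rp(B).
\end{equation}
To see the last inequality, let $r>\Rp(A)$ and $s>\Rp(B)$. For some $C$ we have
$\rank_+(A^{\boxtimes j})\leq Cr^j$ and $\rank_+(B^{\boxtimes j})\leq Cs^j$ for all
$j$. Expanding the power gives $\rank_+((A+B)^{\boxtimes n})\leq C^2(r+s)^n$.

\begin{definition}
For a tensor $A$ supported in $S$, let $\rank_S(A)$ be the least number of real
rank-$1$ tensors, each supported in $S$, with sum $A$. The \textbf{signed rate}
of $A$ is
\[
\Rs(A):=\lim\nolimits_{n\to\infty}\rank_{S^n}(A^{\boxtimes n})^{1/n},\qquad
S=\supp A.
\]
\end{definition}

This limit also exists by submultiplicativity. The summands of a nonnegative
decomposition vanish wherever their sum does, so $\Rs(A)\leq\Rp(A)$. For a
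positive matrix, $\Rs(A)=\rank(A)$.

We will often \textit{split signs}. By separating each factor into its positive
and negative parts, we write a real rank-$1$ tensor as a sum of at most $2^k$
tensors $\pm Y$ with disjoint supports, where each $Y$ is nonnegative of rank $1$.

\section{Approximate decompositions and the entropy of the hidden
variable}\label{sec:approx}

\begin{definition}
For $A\geq0$ and $\tau>0$, let
\[
R_\tau(A):=\liminf\nolimits_{n\to\infty}\bigl(\min\{\rank_+(X)\mid X\geq0,\
\nE{A^{\boxtimes n}-X}\leq\tau^n\}\bigr)^{1/n}.
\]
The \textbf{approximate rate} of $A$ is $\Ra(A):=\sup_{\tau>0}R_\tau(A)$.
\end{definition}

Clearly $\Ra(A)\leq\Rp(A)$, the rate $\Ra$ is unchanged by positive scalars, and
$\Ra(A)\geq1$ for $A\neq0$.

In \cite{LC} the weights in \eqref{eq:ntd} are compared with singular values. The
counterpart of a Schatten quasi-norm, for $0<\alpha<1$, is
\[
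m_\alpha(A):=\inf\sum\nolimits_p\delta_p^{\alpha},\qquad
M_\alpha(A):=\lim\nolimits_{n\to\infty}m_\alpha(A^{\boxtimes n})^{1/n},
\]
where the infimum is over decompositions \eqref{eq:ntd} of any finite length. The
function $m_\alpha$ is subadditive, submultiplicative, and homogeneous of degree
$\alpha$. By the argument for \eqref{eq:rules}, so is $M_\alpha$. Splitting $A$
into its entries gives
\begin{equation}\label{eq:trivial}
M_\alpha(A)\leq m_\alpha(A)\leq N\nE{A}^{\alpha}.
\end{equation}
If $\nE{A}=1$, the weights are the distribution of the hidden variable. Then
$M_\alpha(A)\geq1$, and $M_\alpha(A)$ is nonincreasing in $\alpha$. The number
$(1-\alpha)^{-1}\log M_\alpha(A)$ is the least R\'enyi entropy of the hidden
variable per sample. For $k=2$ it is the exact R\'enyi common information of
\cite{YT}.

\begin{proposition}\label{prop:renyi}
Let $A\geq0$ and $\nE{A}=1$. Then
\[
\Ra(A)=\sup\nolimits_{0<\alpha<1}M_\alpha(A)=\lim\nolimits_{\alpha\to0}M_\alpha(A).
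\]
Moreover, if $r>\Ra(A)$ and $\tau>0$, then for every large $n$ there is a tensor
$X$ with
\begin{equation}\label{eq:below}
0\leq X\leq A^{\boxtimes n},\qquad\rank_+(X)\leq r^n,\qquad
\nE{A^{\boxtimes n}-X}\leq\tau^n.
\end{equation}
\end{proposition}

\begin{proof}
Let $r>s>\sup_\alpha M_\alpha(A)$ and $\tau>0$. Choose $t\in(0,1)$ with
$s\sqrt t\leq\tau$, and then $\alpha\leq1/2$ with $st^{-\alpha}\leq r$. For large
$n$, the tensor $A^{\boxtimes n}$ has a decomposition with
$\sum_p\delta_p^\alpha\leq s^n$. Let $X$ be the sum of the terms with
$\delta_p\geq t^n$. There are at most $s^nt^{-\alpha n}\leq r^n$ of them, and the
others have total weight at most $s^nt^{(1-\alpha)n}\leq\tau^n$. This gives
\eqref{eq:below} for every $r>\sup_\alpha M_\alpha(A)$, and so
$\Ra(A)\leq\sup_\alpha M_\alpha(A)$.

It remains to prove $M_\alpha(A)\leq r$ for fixed $\alpha$ and $r>\Ra(A)$. Let
$S=\supp A$, let $a$ be the smallest nonzero entry of $A$, and let $0<t<1$. For
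infinitely many $n$ there is $X\geq0$ with $\rank_+(X)\leq r^n$ and
$\nE{A^{\boxtimes n}-X}\leq t^{(k+2)n}$. Take a shortest decomposition
\eqref{eq:ntd} of $X$. It has at most $N^n$ terms, of total weight at most $2$.
Replace by zero every weight and every entry of a factor that is less than
$t^n$, and call the result $X'$. Each nonzero entry of $X'$ is at least
$t^{(k+1)n}$. Since $X'\leq X$, it follows that $\supp X'\subseteq S^n$. Also
\[
\xi:=\nE{A^{\boxtimes n}-X'}\leq t^{(k+2)n}+N^nt^n+2kN^nt^n\leq(2k+2)(Nt)^n.
\]
Hence $X''=X'/(1+\xi a^{-n})$ satisfies $X''\leq A^{\boxtimes n}$ and
$\nE{A^{\boxtimes n}-X''}\leq2\xi a^{-n}$. All weights of $X''$ are at most $1$,
so \eqref{eq:trivial} gives
\[
m_\alpha(A^{\boxtimes n})\leq r^n+N^n(2\xi a^{-n})^\alpha .
\]
If $t$ was chosen small enough, the last term tends to $0$. Therefore
$M_\alpha(A)\leq r$.
\end{proof}

\section{Removal of small cancellations}\label{sec:cancel}

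Suppose that $\Rp$ is small on a segment, except possibly near one end. We want
to reach that end using only positive coefficients. We will do so with Taylor's
formula, replacing the integral in the remainder by a Gauss quadrature whose
nodes avoid the exceptional part of the segment.

The nodes are zeros of a Jacobi polynomial with a large parameter. It is known
that these stay away from the endpoint \cite{MSV}. We include a short proof of
the explicit bound that we need.

\begin{proposition}\label{prop:gauss}
Let $1\leq m\leq n$ be integers. There are $w_1,\dots,w_n>0$ and
$v_1,\dots,v_n\in[m^2/(12n^2),1]$ such that every polynomial $f$ of degree at most
$2n-1$ satisfies
\[
\int_0^1v^{m-1}f(v)\,dv=\sum\nolimits_{i=1}^{n}w_if(v_i).
\]
\end{proposition}

\begin{proof}
Let $\pi$ be the orthogonal polynomial of degree $n$ for the weight $v^{m-1}$ on
$[0,1]$. By \cite[Sections 3.3, 3.4, and 4.2]{Sz}, it has zeros
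$0<v_1<\dots<v_n<1$, the quadrature formula holds at these zeros with positive
weights, and
\[
v(1-v)\pi''+(m-(m+1)v)\pi'+\lambda\pi=0,\qquad\lambda=n(n+m)\leq2n^2.
\]
On $[0,v_1)$ put $s=-\pi'/\pi=\sum_i(v_i-v)^{-1}$. Then
$\pi''/\pi=s^2-\sum_i(v_i-v)^{-2}\leq s^2$, and the differential equation gives
\[
s(0)=\lambda/m,\qquad(m-(m+1)v)s-\lambda\leq vs^2 .
\]
Since $s\to\infty$ as $v\to v_1$, there is $v<v_1$ with $s(v)=2\lambda/m$. At this
point the inequality reads
\[
1\leq v\Bigl(\frac{4\lambda}{m^2}+\frac{2(m+1)}{m}\Bigr)\leq\frac{12n^2}{m^2}\,v .
\qedhere
\]
\end{proof}

For $0<\eta\leq1/12$, write
\[
\kappa(\eta,N):=(eN/\gamma)^{\gamma},\qquad\gamma=\sqrt{12\eta}.
\]
For fixed $N$, we have $\kappa(\eta,N)=1+O(\sqrt\eta\log(1/\eta))$ as $\eta\to0$.
Also $\kappa(\eta_n,N^n)\to1$ whenever $\eta_n\to0$ exponentially fast.

\begin{proposition}\label{prop:segment}
Let $0\leq G\leq A$ be tensors with $N$ entries and let $0<\eta\leq1/12$. If
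$\Rp((1-v)A+vG)\leq r$ for all $v\in[\eta,1]$, then
$\Rp(A)\leq\kappa(\eta,N)\,r$.
\end{proposition}

\begin{proof}
We may assume $A\neq0$, so that $r\geq1$. Put $F=A-G\geq0$ and
$A_v=A-vF=(1-v)A+vG$. Fix $n$, let $m=\lceil\gamma n\rceil$, and define
\[
T_j(v):=\frac{(-1)^j}{j!}\frac{d^j}{dv^j}A_v^{\boxtimes n}.
\]
By the product rule, $T_j(v)$ is the sum of the $\binom nj$ Kronecker products
with $j$ factors $F$ and $n-j$ factors $A_v$. It is nonnegative for
$v\in[0,1]$, and \eqref{eq:rules} gives
\[
\Rp(T_j(v))\leq\binom nj N^jr^{n-j}\qquad\text{for }v\in[\eta,1].
\]
Expand $A_v^{\boxtimes n}$ about $v=1$ and evaluate at $v=0$. Taylor's formula
and Proposition~\ref{prop:gauss}, applied to each entry, yield
\[
A^{\boxtimes n}=\sum_{j=0}^{m-1}T_j(1)+m\int_0^1v^{m-1}T_m(v)\,dv
=\sum_{j=0}^{m-1}T_j(1)+m\sum_{i=1}^{n}w_iT_m(v_i).
\]
All coefficients are positive, and $v_i\geq\gamma^2/12=\eta$. By
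\eqref{eq:rules} again,
\[
\Rp(A)^n\leq nN^mr^n\sum\nolimits_{j=0}^{m}\binom nj\leq n\,(eNn/m)^m\,r^n.
\]
Take $n$th roots and let $n\to\infty$.
\end{proof}

It follows that subadditivity nearly survives a subtraction, provided that what
is subtracted is small compared with what remains.

\begin{theorem}\label{thm:subtract}
Let $A,P,Q\geq0$ be tensors with $N$ entries such that $A=P-Q$ and
$Q\leq\eta A$, where $0<\eta\leq1/12$. Then
\[
\Rp(A)\leq\kappa(\eta,N)\bigl(\Rp(P)+\Rp(Q)\bigr).
\]
\end{theorem}

\begin{proof}
Let $G=Q/\eta\leq A$. For $v\in[\eta,1]$,
\[
(1-v)A+vG=(1-v)P+(v/\eta-1+v)Q
\]
is a nonnegative combination of $P$ and $Q$. Apply \eqref{eq:rules} and
Proposition~\ref{prop:segment}.
\end{proof}

\section{Exact decompositions from approximate ones}\label{sec:exact}

Given a nonnegative approximation of $A^{\boxtimes n}$, we will correct it with
real rank-$1$ terms and remove the negative ones by Theorem~\ref{thm:subtract}.
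This requires a decomposition of the error that is short and also has small
terms. For matrices the singular value decomposition provides one.

\begin{theorem}\label{thm:matrix}
Let $A$ be a positive matrix with smallest entry $a$ and smallest nonzero
singular value $\sigma$. If $0<\tau<\min\{a,\sigma\}$, then
$R_\tau(A)=\Ra(A)=\Rp(A)$.
\end{theorem}

\begin{proof}
Let $X\geq0$ and suppose that $D=A^{\boxtimes n}-X$ has $\nE{D}\leq\tau^n$. The
spectral norm of $D$ is then at most $\tau^n$, which is less than the smallest
nonzero singular value $\sigma^n$ of $A^{\boxtimes n}$. So
$\rank(X)\geq\rank(A^{\boxtimes n})$, and hence $\rank(D)\leq2\rank_+(X)$.

Let $D=\sum_p\sigma_p\,\mathbf{u}_p\otimes\mathbf{v}_p$ be its singular value
decomposition. By the Cauchy-Schwarz inequality and orthonormality,
$\sum_p\sigma_p\lvert u_{pi}v_{pj}\rvert\leq\tau^n$ for all $i,j$. Split signs,
add the positive terms to $X$ to form $P$, and collect the negative terms as
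$-Q$. Then
\[
A^{\boxtimes n}=P-Q,\qquad\rank_+(P)+\rank_+(Q)\leq9\rank_+(X),\qquad
Q\leq(\tau/a)^nA^{\boxtimes n}.
\]
For large $n$, Theorem~\ref{thm:subtract} gives $\Rp(A)^n\leq18\rank_+(X)$. Thus
$\Rp(A)\leq R_\tau(A)\leq\Ra(A)\leq\Rp(A)$.
\end{proof}

By Proposition~\ref{prop:renyi}, this shows that for two random variables with
full joint support, the exact R\'enyi common information is continuous at order
$0$.

For $k\geq3$, the short decompositions of a small tensor may all have large
terms. This is the phenomenon of \textsc{parafac} degeneracy \cite{dSL, LC}. We
get around it by taking a further power and decomposing just one of its factors
entry by entry. That factor makes all terms small and has little effect on the
rate.

\begin{theorem}\label{thm:main}
Every $A\in\mathbb{R}_+^{d_1\times\dots\times d_k}$ satisfies
$\Rp(A)=\max\{\Ra(A),\Rs(A)\}$.
\end{theorem}

\begin{proof}
We already know that $\Rp(A)$ is at least the maximum. For the converse we may
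assume $\nE{A}=1$. Let $S=\supp A$, let $a$ be the smallest nonzero entry of $A$,
and let $r>\max\{\Ra(A),\Rs(A)\}$, so that $r>1$.

Choose $m_0$ with $\rank_{S^{m_0}}(A^{\boxtimes m_0})\leq r^{m_0}$ and take powers
of a decomposition that attains this rank. We obtain a constant $W\geq1$ with the
following property. For every multiple $m$ of $m_0$, the tensor
$A^{\boxtimes m}$ is a sum of at most $r^m$ real rank-$1$ tensors supported in
$S^m$, whose $E$-norms add up to at most $W^m$.

Fix an integer $q\geq1$ and put $\tau=a^q/(2W^{q-1})$. For a large multiple $m$ of
$m_0$, take $X$ as in \eqref{eq:below} with $n=m$, and let
$D=A^{\boxtimes m}-X$. Then
\begin{equation}\label{eq:telescope}
A^{\boxtimes mq}=X^{\boxtimes q}+\sum\nolimits_{i=1}^{q}
X^{\boxtimes(i-1)}\boxtimes D\boxtimes(A^{\boxtimes m})^{\boxtimes(q-i)}.
\end{equation}
In the sum, replace each $X$ by a shortest nonnegative decomposition, whose total
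weight is at most $1$. Replace each $A^{\boxtimes m}$ by the real decomposition
above, and split $D$ into its entries. This writes the sum with at most
$qN^mr^{m(q-1)}$ real rank-$1$ tensors. They are supported in $S^{mq}$, and their
$E$-norms add up to at most
\[
q\,\tau^mW^{m(q-1)}=q\,2^{-m}a^{mq}.
\]

Split signs, let $-Q$ be the sum of the negative terms, and let $P$ be
$X^{\boxtimes q}$ plus the positive terms. Every entry of $A^{\boxtimes mq}$ on
$S^{mq}$ is at least $a^{mq}$, so $Q\leq q2^{-m}A^{\boxtimes mq}$. By
Theorem~\ref{thm:subtract},
\[
\Rp(A)^{mq}\leq\kappa(q2^{-m},N^{mq})\bigl(r^{mq}+2^kqN^mr^{m(q-1)}\bigr).
\]
The first factor tends to $1$ as $m\to\infty$, whence $\Rp(A)\leq rN^{1/q}$. Now
let $q\to\infty$, and let $r$ decrease to $\max\{\Ra(A),\Rs(A)\}$.
\end{proof}

\section{Semicontinuity and existence of optimal approximations}\label{sec:semi}

We begin with tensors of a fixed support. The next proposition is the blocking
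argument of \cite{CHNVZ}, arranged so that one set of rank-$1$ tensors serves a
whole family.

\begin{proposition}\label{prop:span}
Let $\mathcal{K}$ be a nonempty set of nonnegative tensors with a common support
$S\neq\varnothing$, and let $s>\sup_{B\in\mathcal{K}}\Rs(B)$. For arbitrarily
large $m$, there are at most $s^m$ linearly independent nonnegative rank-$1$
tensors, supported in $S^m$, whose span contains $B^{\boxtimes m}$ for every
$B\in\mathcal{K}$.
\end{proposition}

\begin{proof}
Take $s_0$ strictly between the supremum and $s$, and fix $n$ with
$(n+1)^Ns_0^n<s^n$. The entries of $B^{\boxtimes n}$ are monomials of degree $n$
in the entries of $B$. So the span of
$\{B^{\boxtimes n}\mid B\in\mathcal{K}\}$ has a basis
$B_1^{\boxtimes n},\dots,B_h^{\boxtimes n}$ with $B_i\in\mathcal{K}$ and
$h\leq(n+1)^N$. Choose $C\geq1$ with
$\rank_{S^j}(B_i^{\boxtimes j})\leq Cs_0^j$ for all $i\leq h$ and all $j$.

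For $B\in\mathcal{K}$, the tensor $B^{\boxtimes nq}$ is a linear combination of
the $h^q$ products
$B_{i_1}^{\boxtimes n}\boxtimes\dots\boxtimes B_{i_q}^{\boxtimes n}$. Grouping
equal factors shows that each product is a sum of at most $C^hs_0^{nq}$ real
rank-$1$ tensors supported in $S^{nq}$. After splitting signs, we have at most
$2^kC^h(hs_0^n)^q$ nonnegative rank-$1$ tensors in all. This is at most $s^{nq}$
for large $q$. Take $m=nq$ and pass to a maximal independent subset.
\end{proof}

\begin{theorem}\label{thm:local}
Let $A\geq0$, and let $B_t\to A$ be a sequence of nonnegative tensors with
$\supp B_t\subseteq\supp A$. Then
\[
\Rp(B_t)-\max\{\Rp(A),\Rs(B_t)\}\to0.
\]
\end{theorem}

\begin{proof}
We may assume that $A\neq0$ and that every $B_t$ has support $S=\supp A$. The
numbers $\Rs(B_t)$ are bounded. By passing to subsequences, it suffices to treat
the case where $\Rs(B_t)$ converges to some $s$.

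Let $\varepsilon>0$ and discard finitely many terms so that
$\Rs(B_t)\leq s+\varepsilon/2$ for all $t$. Proposition~\ref{prop:span} gives $m$
with $4^{1/m}\leq1+\varepsilon$, and at most $(s+\varepsilon)^m$ independent
nonnegative rank-$1$ tensors $Y_p$, supported in $S^m$, whose span contains every
$B_t^{\boxtimes m}$. The span is closed, so it also contains $A^{\boxtimes m}$.
Therefore
\[
B_t^{\boxtimes m}-A^{\boxtimes m}=\sum\nolimits_pc_p(t)Y_p,\qquad c_p(t)\to0 .
\]
On $S^m$, the entries of $A^{\boxtimes m}$ and $B_t^{\boxtimes m}$ are bounded
away from $0$. So there are $\eta_t\to0$ such that
$\sum_p\lvert c_p(t)\rvert Y_p$ is at most $\eta_tA^{\boxtimes m}$ and at most
$\eta_tB_t^{\boxtimes m}$. We may thus apply Theorem~\ref{thm:subtract} to each of
the two powers, written as the other power plus or minus $\sum_pc_p(t)Y_p$. For
large $t$ we get
\[
\Rp(B_t)^m\leq2\bigl(\Rp(A)^m+(s+\varepsilon)^m\bigr),\qquad
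\Rp(A)^m\leq2\bigl(\Rp(B_t)^m+(s+\varepsilon)^m\bigr).
\]
Take $m$th roots, let $t\to\infty$, and then let $\varepsilon\to0$. This gives
\[
\limsup\nolimits_t\Rp(B_t)\leq\max\{\Rp(A),s\},\qquad
\Rp(A)\leq\max\{\liminf\nolimits_t\Rp(B_t),s\}.
\]
Since $\Rp\geq\Rs$, we also have $\liminf_t\Rp(B_t)\geq s$. Hence
$\Rp(B_t)\to\max\{\Rp(A),s\}$.
\end{proof}

For positive matrices of the same rank, Theorem~\ref{thm:local} says that $\Rp$
is continuous. In this case we can give a modulus of continuity.

\begin{proposition}\label{prop:holder}
Every positive matrix $A_0$ has a neighborhood and a constant $C$ such that, for
distinct $A,B$ in the neighborhood with the same rank as $A_0$,
\[
\lvert\Rp(A)-\Rp(B)\rvert\leq C\sqrt{\xi}\,\log(1/\xi),\qquad\xi=\nE{A-B}.
\]
\end{proposition}

\begin{proof}
Use block elimination at a maximal invertible submatrix of $A_0$. It writes every
nearby $A$ of the same rank as $L(A)A_0L'(A)$, where $L(A)$ and $L'(A)$ are
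invertible and depend smoothly on the entries of $A$. So $B=LAL'$, where $L$ and
$L'$ differ from the identity matrix $\mathrm{Id}$ by $O(\xi)$.

Let $H$ and $H'$ be the square matrices of sizes $d_1$ and $d_2$ with all entries
$1/d_1$ and $1/d_2$ respectively. If $t$ is a sufficiently large constant multiple
of $\xi$, then $(\mathrm{Id}+tH)L$ and $L'(\mathrm{Id}+tH')$ are nonnegative. Put
$B_1=(\mathrm{Id}+tH)B$ and $B_2=B_1(\mathrm{Id}+tH')$. Multiplication by a
nonnegative matrix does not increase $\Rp$, so $\Rp(B_2)\leq\Rp(A)$.

By positivity, there is a constant $c>0$ with $cHB\leq B$ and $cB_1H'\leq B_1$
throughout the neighborhood. Since $H^2=H$, for $t/c\leq v\leq1$ we have
\[
(1-v)B+vcHB=\bigl((1-v)\mathrm{Id}+wH\bigr)B_1,\qquad
w=\frac{vc-(1-v)t}{1+t}\geq0.
\]
Proposition~\ref{prop:segment} gives $\Rp(B)\leq\kappa(t/c,N)\Rp(B_1)$. In the same
way $\Rp(B_1)\leq\kappa(t/c,N)\Rp(B_2)$. Hence
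$\Rp(B)\leq\kappa(t/c,N)^2\Rp(A)$. The claim follows by symmetry in $A$ and $B$,
since $\Rp\leq N$.
\end{proof}

We now allow zeros to appear in the limit. Let $S\subseteq I$. Call a position
$l$ of a sequence $x\in I^n$ \textit{bad} if $x(l)\notin S$. We need to cut the
sequences with a bad position out of a box without breaking it into many pieces.

\begin{proposition}\label{prop:boxes}
For every $\varepsilon>0$ there is $\beta>0$ such that the following holds for all
large $n$. Let $U=U_1\times\dots\times U_k$, with $U_i\subseteq I_i^n$, be a box
in which every element has at most $\beta n$ bad positions. Then $U\cap S^n$ is a
disjoint union of at most $e^{\varepsilon n}$ boxes.
\end{proposition}

\begin{proof}
Let $d=\max_id_i$, let $\theta>0$ be small, and put $\beta=\theta^{k+1}$. For a
nonempty set of words, call a symbol \textit{frequent} at position $l$ if at least
a fraction $\theta$ of the words have it there, and \textit{rare} otherwise. On
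average, a word of the set has a rare symbol in at most $d\theta n$ positions. So
at least half of the words have at most $2d\theta n$ rare positions. Remove these
words and repeat with the remaining set. This gives a chain
$U_i=U_i^1\supset U_i^2\supset\cdots$ with at most $1+n\log_2d$ nonempty members.
Each word in the layer $U_i^j\setminus U_i^{j+1}$ has at most $2d\theta n$ rare
positions with respect to $U_i^j$.

Fix layers $j_1,\dots,j_k$. Call a position \textit{unsafe} if some $k$-tuple of
symbols that are frequent there, for $U_1^{j_1},\dots,U_k^{j_k}$ respectively,
lies outside $S$. For a uniformly random element of
$U_1^{j_1}\times\dots\times U_k^{j_k}\subseteq U$, an unsafe position is bad with
probability at least $\theta^k$. So there are at most
$\beta n/\theta^k=\theta n$ unsafe positions.

Divide the product of the $k$ layers according to the set of rare positions of
each word. Let $T$ be the union of these $k$ sets and the set of unsafe positions,
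so that $\lvert T\rvert\leq(2dk+1)\theta n$. Divide further according to the
symbols of all $k$ words on $T$. Each resulting piece is a box. Its elements agree
on $T$ and have no bad position outside $T$, so it is either contained in $S^n$ or
disjoint from $S^n$. The total number of pieces is at most
\[
(1+n\log_2d)^k\Bigl(\frac{e}{2d\theta}\Bigr)^{2dk\theta n}N^{(2dk+1)\theta n},
\]
which is at most $e^{\varepsilon n}$ if $\theta$ is small and $n$ is large.
\end{proof}

\begin{theorem}\label{thm:approxlsc}
The function $\Ra$ is lower semicontinuous on all of
$\mathbb{R}_+^{d_1\times\dots\times d_k}$.
\end{theorem}

\begin{proof}
There is nothing to prove at $0$. By Proposition~\ref{prop:renyi}, it suffices to
show that each $M_\alpha$ is lower semicontinuous on nonnegative tensors of
$E$-norm $1$. Let $A$ be such a tensor, $S=\supp A$, and $\varepsilon>0$. Take
$\beta$ from Proposition~\ref{prop:boxes}, choose $t\in(0,1)$ with
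$N^{1+\alpha}t^{\alpha(1-\alpha)}\leq1$, and put $\eta=t^{(k+1)/\beta}$. Let
$B\geq0$ have $E$-norm $1$ and entries at most $\eta$ outside $S$. Let $B_S$ be
obtained from $B$ by setting those entries to zero. We claim that
\begin{equation}\label{eq:clean}
M_\alpha(B_S)\leq e^{\varepsilon}M_\alpha(B).
\end{equation}

For large $n$, take a decomposition \eqref{eq:ntd} of $B^{\boxtimes n}$ with
$\sum_p\delta_p^\alpha\leq2m_\alpha(B^{\boxtimes n})\leq2N^n$. Replace by zero
every weight and every entry of a factor that is less than $t^n$. The part
removed has $E$-norm at most
\[
2N^nt^{(1-\alpha)n}+kN^nt^n\leq(k+2)(Nt^{1-\alpha})^n .
\]
Each surviving term is at least $t^{(k+1)n}$ on its support, while an entry of
$B^{\boxtimes n}$ with $b$ bad positions is at most $\eta^b$. So every element of
that support has at most $\beta n$ bad positions. By
Proposition~\ref{prop:boxes}, the restriction of the $p$th surviving term to $S^n$
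is a sum of at most $e^{\varepsilon n}$ nonnegative rank-$1$ tensors, each of
weight at most $\delta_p$. The rest of $B_S^{\boxtimes n}$ is the restriction of
the removed part to $S^n$. Bounding it by \eqref{eq:trivial} and using the choice
of $t$, we obtain
\[
m_\alpha(B_S^{\boxtimes n})\leq2e^{\varepsilon n}m_\alpha(B^{\boxtimes n})+k+2 .
\]
Since $M_\alpha(B)\geq1$, this proves \eqref{eq:clean}.

Now let $B\to A$ and put $\lambda=\min_{x\in S}a_x/b_x$. Then $\lambda\to1$, and
$F=A-\lambda B_S$ is nonnegative and tends to $0$. By subadditivity,
\eqref{eq:trivial}, and \eqref{eq:clean},
\[
M_\alpha(A)\leq\lambda^\alpha e^{\varepsilon}M_\alpha(B)+N\nE{F}^\alpha .
\]
So $M_\alpha(A)\leq e^\varepsilon\liminf_{B\to A}M_\alpha(B)$ for every
$\varepsilon>0$.
\end{proof}

We can now state the asymptotic form of the theorem of Lim and Comon.

\begin{corollary}\label{cor:lsc}
Let $B_t\to A$ be nonnegative tensors with $\Rp(B_t)\leq r$ for all $t$. Then
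$\Rp(A)\leq r$ in each of the following cases.
\begin{enumerate}[\upshape(a)]
\item $A$ is positive.
\item $\supp B_t\subseteq\supp A$ for all $t$.
\item $\Rs(A)\leq\Ra(A)$. This holds in particular if $\Rs(A)<\Rp(A)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (b) follows from Theorem~\ref{thm:local} and contains case (a). In case (c),
Theorems~\ref{thm:main} and \ref{thm:approxlsc} give
$\Rp(A)=\Ra(A)\leq\liminf_t\Ra(B_t)\leq r$. The last sentence of (c) follows from
Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}
Let $A$ be a positive tensor and let $r\geq1$ be real. The Kullback-Leibler
divergence
\[
D_{\operatorname{KL}}(A,B)=\sum\nolimits_{x\in I}\bigl[a_x\log(a_x/b_x)-a_x+b_x\bigr]
\]
attains its infimum over $\{B\geq0\mid\Rp(B)\leq r\}$.
\end{corollary}

\begin{proof}
The all-ones tensor is feasible and has finite divergence. Each summand is
nonnegative and tends to infinity as $b_x\to0$ or $b_x\to\infty$. So a minimizing
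sequence has a subsequence that converges to a positive tensor. The limit is
feasible by Corollary~\ref{cor:lsc}(a), and the divergence is continuous there.
\end{proof}

\section{Values of the asymptotic nonnegative rank}\label{sec:values}

A subset $\Phi$ of $S=\supp A$ is a \textit{fooling set} if no box contained in
$S$ has two points of $\Phi$. The familiar lower bound that such a set gives for
nonnegative rank also holds for the approximate rate:
\begin{equation}\label{eq:fool}
\Ra(A)\geq\lvert\Phi\rvert .
\end{equation}
Indeed, a box in $S^n$ projects at each position to a box in $S$, so $\Phi^n$ is a
fooling set for $A^{\boxtimes n}$. Each term of a nonnegative decomposition thus
meets at most one point $x\in\Phi^n$. The weights of the terms that meet $x$ add
up to at least the entry at $x$. Since $u\mapsto u^\alpha$ is subadditive, we get
$M_\alpha(A)\geq\sum_{x\in\Phi}a_x^\alpha$. Normalizing $A$ and letting
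$\alpha\to0$ in Proposition~\ref{prop:renyi} proves \eqref{eq:fool}.

\begin{theorem}\label{thm:values}
The set of values of $\Rp$ on nonnegative tensors of order $k$ and arbitrary
dimensions is
\[
\{0,1,2\}\cup[3,\infty)\quad\text{if }k=2,\qquad
\{0,1\}\cup[2,\infty)\quad\text{if }k\geq3.
\]
Every nonzero value is taken at a positive tensor. For each integer $\rho\geq3$,
every value in $[\rho,\rho+1)$ is taken at a positive $(\rho+1)\times(\rho+1)$
matrix of rank $\rho$.
\end{theorem}

\begin{proof}
Matrix rank is multiplicative, so $\Rp(A)$ is at least the rank of every
flattening of $A$ into a matrix. If $\Rp(A)<2$, then $A$ has rank at most $1$, and
$\Rp(A)\in\{0,1\}$. A nonnegative matrix of rank $2$ has nonnegative rank $2$
\cite{CR}, and hence $\Rp=2$. So no other values than those listed occur. The
values $1$ and $2$ are taken at positive matrices of those ranks.

Let $\rho\geq3$, let $J$ be the all-ones matrix of size $\rho+1$, and put
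\[
A_0=\frac12\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{bmatrix}
\oplus\mathrm{Id}_{\rho-3},\qquad A_t=A_0+tJ=(\mathrm{Id}+tJ)A_0 .
\]
The matrix $A_0$ is doubly stochastic of rank $\rho$. For $t>0$, the matrix $A_t$
is positive of rank $\rho$, so $t\mapsto\Rp(A_t)$ is continuous on $(0,\infty)$ by
Theorem~\ref{thm:local}. The diagonal is a fooling set for $A_0$. By
\eqref{eq:fool} and Theorem~\ref{thm:approxlsc},
\[
\liminf\nolimits_{t\to0}\Rp(A_t)\geq\rho+1 .
\]
The vectors of sum $1$ in the column space of $A_0$ form an affine space of
dimension $\rho-1$ that contains the uniform vector. In this space, choose a
simplex with $\rho$ positive vertices and with the uniform vector in its relative
interior. The normalized columns of $A_t$ lie in the same space and tend to the
uniform vector as $t\to\infty$. For large $t$ they lie in the simplex, and then
$\rank_+(A_t)=\Rp(A_t)=\rho$. The intermediate value theorem gives all of
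$[\rho,\rho+1)$.

For $k=3$, consider the $2\times2\times2$ tensors
\[
B_\lambda=\llbracket1+\lambda xyz\rrbracket_{x,y,z\in\{-1,1\}},\qquad
0\leq\lambda\leq1.
\]
For $0<\lambda<1$, the tensor $B_\lambda$ is positive, and its rank and flattening
ranks equal $2$. So $\Rs(B_\lambda)=2$. By Theorem~\ref{thm:local},
$\Rp(B_\lambda)$ is continuous on $(0,1)$ and tends to $\max\{\Rp(B_0),2\}=2$ as
$\lambda\to0$. No two of the four points of $\supp B_1$ differ in exactly one
coordinate, so they form a fooling set. As before,
$\liminf_{\lambda\to1}\Rp(B_\lambda)\geq4$. Hence every value in $(2,4)$ is taken.

Finally, an outer product with an all-ones vector raises the order of a tensor
and preserves both positivity and $\Rp$.
\end{proof}

\section{Aside: degeneracy and the remaining boundary case}

Real degeneracy is of no use for one nonnegative decomposition, but it does save
hidden states when there are many samples. For $0<t<1/3$, let
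\[
C_t=\llbracket1+t(x+y+z)\rrbracket_{x,y,z\in\{-1,1\}}.
\]
After a change of bases, this positive tensor is the standard example of rank $3$
and border rank $2$ \cite{dSL}. Thus $\rank_+(C_t)\geq3$, and by \cite{LC} it is
not a limit of tensors of nonnegative rank $2$. However, $\Rs(C_t)=2$ by Bini's
theorem \cite{Bi}. So Theorem~\ref{thm:local} gives $\Rp(C_t)\to2$ as $t\to0$.

We have not proved that $\Rp$ is lower semicontinuous on the whole closed orthant.
By Corollary~\ref{cor:lsc}, a counterexample would need new zeros to appear in the
limit $A$, and also $\Ra(A)<\Rs(A)$. The examples of Section~\ref{sec:values} show
that $\Ra$ cannot be dropped from \eqref{eq:main}. Theorem~\ref{thm:matrix} shows
that $\Rs$ can be dropped for positive matrices. If it can always be dropped, then
Theorem~\ref{thm:approxlsc} settles the remaining case as well.

\begin{thebibliography}{99}

\bibitem{Bi} D.~Bini, ``Relations between exact and approximate bilinear
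algorithms. Applications,'' \textit{Calcolo}, \textbf{17} (1980), pp.~87--97.

\bibitem{BCLR} D.~Bini, M.~Capovani, G.~Lotti, and F.~Romani, ``$O(n^{2.7799})$
complexity for $n\times n$ approximate matrix multiplication,'' \textit{Inform.
Process. Lett.}, \textbf{8} (1979), pp.~234--235.

\bibitem{BJLP} G.~Braun, R.~Jain, T.~Lee, and S.~Pokutta, ``Information-theoretic
approximations of the nonnegative rank,'' \textit{Comput. Complexity},
\textbf{26} (2017), pp.~147--197.

\bibitem{CLT} Y.~M.~Chee, Q.-T.~Le, and H.~Ta, ``On the asymptotic nonnegative
rank of matrices and its applications in information theory,'' preprint, 2023.

\bibitem{CHNVZ} M.~Christandl, K.~Hoeberechts, H.~Nieuwboer, P.~Vrana, and
J.~Zuiddam, ``Asymptotic tensor rank is characterized by polynomials,''
\textit{Proc. ACM Symp. Theory Comput.}, \textbf{57} (2025).

\bibitem{CR} J.~E.~Cohen and U.~G.~Rothblum, ``Nonnegative ranks, decompositions,
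and factorizations of nonnegative matrices,'' \textit{Linear Algebra Appl.},
\textbf{190} (1993), pp.~149--168.

\bibitem{dSL} V.~de~Silva and L.-H.~Lim, ``Tensor rank and the ill-posedness of
the best low-rank approximation problem,'' \textit{SIAM J. Matrix Anal. Appl.},
\textbf{30} (2008), pp.~1084--1127.

\bibitem{KLE} G.~R.~Kumar, C.~T.~Li, and A.~El~Gamal, ``Exact common
information,'' \textit{Proc. IEEE Int. Symp. Inform. Theory}, 2014, pp.~161--165.

\bibitem{LC} L.-H.~Lim and P.~Comon, ``Nonnegative approximations of nonnegative
tensors,'' \textit{J. Chemometrics}, \textbf{23} (2009), pp.~432--441.

\bibitem{MSV} D.~S.~Moak, E.~B.~Saff, and R.~S.~Varga, ``On the zeros of Jacobi
polynomials $P_n^{(\alpha_n,\beta_n)}(x)$,'' \textit{Trans. Amer. Math. Soc.},
\textbf{249} (1979), pp.~159--162.

\bibitem{St} V.~Strassen, ``The asymptotic spectrum of tensors,'' \textit{J. Reine
Angew. Math.}, \textbf{384} (1988), pp.~102--152.

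\bibitem{Sz} G.~Szeg\H{o}, \textit{Orthogonal Polynomials}, 4th ed., American
Mathematical Society, Providence, RI, 1975.

\bibitem{VGGT} A.~Vandaele, N.~Gillis, F.~Glineur, and D.~Tuyttens, ``Heuristics
for exact nonnegative matrix factorization,'' \textit{J. Global Optim.},
\textbf{65} (2016), pp.~369--400.

\bibitem{Wy} A.~D.~Wyner, ``The common information of two dependent random
variables,'' \textit{IEEE Trans. Inform. Theory}, \textbf{21} (1975),
pp.~163--179.

\bibitem{YT} L.~Yu and V.~Y.~F.~Tan, ``Common information, noise stability, and
their extensions,'' \textit{Found. Trends Commun. Inform. Theory}, \textbf{19}
(2022), pp.~107--389.

\end{thebibliography}
\end{document}
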